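# On randomization inference with arbitrary outcome-based statistics after inexact matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a paired experiment, Fisher's randomization test is exact for any test statistic. We ask when this survives inexact matching, for statistics that are symmetric functions of the matched outcome pairs. Assuming that likelihood ratios between conditional outcome distributions have bounded fourth moments, we give a necessary and sufficient condition for all such tests to be asymptotically valid given the design. When the asymmetry of the design is bounded and satisfies a Lindeberg condition, we compute their largest Type I error. Close pairs with perfect covariate balance can fail the criterion.

We then consider smooth outcome distributions and covariates in $[0,1]^d$, and study optimal matching in squared Mahalanobis distance. We assume propensity scores at most $1/2-\kappa$ and a positive Lipschitz density of treated covariates. For $d\le3$, the shuffled matched outcomes are asymptotically indistinguishable from exactly matched ones, so all these tests and their Rosenbaum sensitivity analyses are valid. For $d\ge4$, under moment conditions of all orders, they become valid once the sensitivity parameter is multiplied by $1+n^{-2/d+\epsilon}$.

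## 1 Introduction

### 1.1 Motivation

Let $(X_i,Y_i,Z_i)$, $i\le n$, be the covariates, outcomes and binary treatments in an observational study. A standard analysis pairs treated units with similar controls and then proceeds as though a coin had been tossed in each pair [13, 14]. If the matches are exact and there is no hidden bias, the resulting test of Fisher's sharp null has its stated level *for every test statistic*. The analyst may use Wilcoxon's statistic, an M-statistic, a maximum of several statistics, or a statistic tuned to the unordered outcomes, and needs no new theory. Rosenbaum's sensitivity analysis [12] has the same property.

This argument breaks down when matches are inexact, in part because the pairs themselves depend on the treatment assignment [9, 11]. Guo and Rothenhäusler [3] asked whether random sampling supplies another justification. With propensity scores below one-half, they showed that the difference-of-means test after optimal matching is valid exactly when its bias is $o_P(n^{-1/2})$. Their simulations suggested that this holds for up to three covariates. They also analyzed two regression-adjusted statistics, and left the status of sensitivity analysis open.

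Jin [7] recently proved that optimal matching in squared distance balances smooth functions to order $o_P(n^{-1/2})$ when $d\le3$, and that it can fail to do so when $d\ge4$. She deduced the validity of the difference-of-means test and of inference for mean, distributional and quantile effects. Other work assumes a much larger control pool [1], or changes the reference distribution using estimated propensity scores [10].

The sampling arguments in [1, 3, 7] treat specified statistics. The closest guarantee for arbitrary statistics is due to Kim, Neykov, Balakrishnan and Wasserman [8], who permute within bins of the covariate space that are fixed in advance. Their binned observations are still independent and identically distributed. Pairs selected by a matching algorithm are not.

This paper determines when the freedom to choose the statistic survives a general outcome-blind pair matching.

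### 1.2 Outline and overview of results

All our results concern statistics that are symmetric functions of the matched outcome pairs.

1. **Validity.** Section 2 allows any design and any covariate space, assuming no hidden bias and a fourth-moment bound on likelihood ratios. Theorem 1 shows that all tests are valid, conditionally on the design, if and only if two quantities vanish. One measures the aggregate asymmetry of the pairs and the other their inexactness. Under a boundedness and a Lindeberg condition, the theorem also gives the worst-case Type I error. Example 1 has close pairs and identical treated and control covariate distributions, yet the sign test rejects a true null with probability tending to one. Thus balance results such as those of [7] do not extend automatically to other statistics.

2. **A diagnostic.** Section 3 assumes smooth outcome distributions on a cube and introduces the *covariate flux* $\eta$, which is computed from the $N$ covariate pairs alone. If $\sqrt N\eta\to0$, the shuffled outcomes are close in total variation to those of an exactly matched study. If only $N^\epsilon\eta\to0$, and moments of all orders are bounded, then multiplying the sensitivity parameter by $1+N^\epsilon\eta$ suffices for every statistic (Theorem 2).

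3. **Optimal matching.** Theorem 3 bounds $\eta$ for optimal matching in squared Mahalanobis distance, when controls are locally plentiful and the treated covariates have a positive Lipschitz density. For smooth outcome distributions, this justifies all the tests and sensitivity analyses when $d\le3$, and gives the correction $1+n^{-2/d+\epsilon}$ when $d\ge4$.

The common tool is a limit theorem for shuffled samples. Given the design, the outcome pairs are independent with different distributions, and a symmetric statistic cannot tell which pair came from which distribution. We show that the likelihood of the shuffled sample depends asymptotically only on a mean and a covariance operator. The proof builds on the permanent bound of Han and Niles-Weed [4] and the classical theory of symmetric statistics [2]. Harchaoui, Liu and Pal [5] obtained related Gaussian limits for permanents of i.i.d. samples.

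### 1.3 Setting

Units are independent draws from a population $P$. Outcomes lie in a standard Borel space and may be multivariate. Write $P_{z,x}$ for the law of $Y$ given $Z=z$ and $X=x$.

A *design* is a list of $N$ disjoint treated-control pairs, computed from $(X_i,Z_i)_{i\le n}$ and possibly external randomness. Let $\mathcal D$ denote all this information. Pair $k$ has covariates $(x_k,x_k')$ and outcomes $W_k=(Y_k,Y_k')$, with the treated unit listed first. Given $\mathcal D$, the $W_k$ are independent with laws
$$F_k=P_{1,x_k}\otimes P_{0,x_k'}.$$
Except in Section 3.3, we condition on $\mathcal D$ and consider a deterministic sequence of designs with $N\to\infty$. The outcome distributions may change along the sequence, provided the constants in our assumptions do not.

For a measure $F$ on outcome pairs, $\check F$ is its image under swapping the two outcomes. For a list $(F_k)$, we write $\bar F$ for its average and $\mathrm{Sh}(F)$ for the law of independent draws from $F_1,\dots,F_N$ put in uniformly random order.

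For $\Gamma\ge1$, let $H_\Gamma$ be the hypothesis
$$P_{1,x}\otimes P_{0,x}\le\Gamma\,P_{0,x}\otimes P_{1,x}\quad\text{for all }x.\tag{1}$$
The sharp null with hidden bias at most $\Gamma$, in the sense of [12], implies (1). Indeed, $dP_{1,x}/dP_{0,x}(y)$ is proportional to the odds of treatment given $X=x$ and $Y=y$, and these odds vary over $y$ by a factor of at most $\Gamma$. The hypothesis $H_1$ says that $P_{1,x}=P_{0,x}$.

A statistic $T(W_1,\dots,W_N)$ is *outcome-based* if it is unchanged by reordering the pairs. Its form may depend on $\mathcal D$. Let $W^*$ be obtained from $W$ by independently swapping the outcomes in pair $k$ with probability $\pi_k$, and define
$$p_{T,\Gamma}=\sup\Big\{\mathbb P_\pi\big(T(W^*)\ge T(W)\mid W\big):\ \tfrac1{1+\Gamma}\le\pi_k\le\tfrac\Gamma{1+\Gamma}\text{ for all }k\Big\}.$$
This is Rosenbaum's sensitivity bound, and $p_{T,1}$ is the paired randomization p-value. It is also unchanged by reordering the pairs. Conditioning on the unordered outcomes within each pair shows that
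$$F_k\le\Gamma\check F_k\ \text{ for all }k\quad\Longrightarrow\quad\mathbb P(p_{T,\Gamma}\le\alpha\mid\mathcal D)\le\alpha.\tag{2}$$
The premise of (2) holds under $H_\Gamma$ if matches are exact.

For a signed measure $\nu$ on outcomes, set
$$\|\nu\|_{z,q}=\sup_x\|d\nu/dP_{z,x}\|_{L^q(P_{z,x})},$$
which is infinite if any of these densities fails to exist.

**Assumption 1.** There is a constant $M$ such that $\|P_{z,x}\|_{z,4}\le M$ for all $z$ and $x$.

This holds for binary outcomes with probabilities bounded away from zero and one, and for homoskedastic Gaussian outcomes with bounded means. It involves no smoothness in $x$.

For bounded Euclidean covariates, a noisy copy $X_i+\sigma\varepsilon_i$ may be appended to $Y_i$, where $\sigma>0$ is fixed and the $\varepsilon_i$ are independent standard Gaussian vectors. This preserves (1) and our assumptions on outcomes. Covariate-adjusted statistics computed from such copies are therefore covered. Statistics that link each outcome to its exact covariates are not.

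## 2 The worst-case size of the paired randomization test

### 2.1 Asymmetry and inexactness

Throughout this section we assume $H_1$ and fix $\alpha\in(0,1)$. A *randomization test* is an outcome-based function $\varphi$ with values in $[0,1]$ whose average over the $2^N$ within-pair swaps is everywhere at most $\alpha$. This includes $1\{p_{T,1}\le\alpha\}$ for every outcome-based $T$. The worst-case size is
$$S_N(\alpha)=\sup_\varphi\mathbb E[\varphi(W)\mid\mathcal D]\ \ge\alpha.$$
By the Neyman–Pearson lemma on each set of swaps, the supremum is attained by the usual test for a single statistic, with random tie-breaking.

If treatment were re-randomized within pairs, $W_k$ would have law $G_k=(F_k+\check F_k)/2$. Write
$$dF_k/d\bar G=1+f_k,\qquad f_k=g_k+d_k,$$
where $g_k$ is symmetric and $d_k$ is antisymmetric under the swap. Let $H_+$ and $H_-$ be the spans of the $g_k$ and of the $d_k$. These are orthogonal subspaces of $L^2(\bar G)$. Define
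$$m=\frac1{\sqrt N}\sum_kd_k,\qquad K=\frac1N\sum_kd_k\otimes d_k,\qquad B=\frac1N\sum_kf_k\otimes f_k.$$

The *asymmetry* of the design is $\Delta=\|m\|$. It is the largest standardized bias of any statistic $\sum_k\psi(W_k)$ with antisymmetric $\psi$.

The *inexactness* is the operator norm $\|K\|$. Under Assumption 1, it tends to zero whenever the average total variation distance between $P_{0,x_k}$ and $P_{0,x_k'}$ does.

### 2.2 The main result

Consider observing $\xi=(\xi_+,\xi_-)\sim\mathcal N(m,I-B)$ on $H_+\oplus H_-$. Suppose a test is calibrated conditionally on $\xi_+$, under the mistaken belief that $\xi_-$ is standard normal. Its worst-case size is
$$S_N^*(\alpha)=\sup\Big\{\mathbb E\varphi(\xi):0\le\varphi\le1,\ \int\varphi(u,\cdot)\,d\mathcal N(0,I_{H_-})\le\alpha\text{ for all }u\in H_+\Big\}.$$

**Theorem 1.** *Suppose that $H_1$ and Assumption 1 hold.*

*(a) $S_N(\alpha)\to\alpha$ if and only if $\Delta\to0$ and $\|K\|\to0$.*

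*(b) If $\Delta\to\infty$, then $S_N(\alpha)\to1$.*

*(c) Suppose that $\Delta$ is bounded and*
$$\int m^2\,1\{|m|>\epsilon\sqrt N\}\,d\bar G\to0\quad\text{for every }\epsilon>0.\tag{3}$$
*Then $I-B$ is positive definite for large $N$, and $S_N(\alpha)-S_N^*(\alpha)\to0$.*

Condition (3) prevents the asymmetry from being carried by events of probability $O(1/N)$. For bounded $\Delta$, it is automatic if outcomes take finitely many values with probabilities bounded away from zero.

The theorem shows that inexact matching has only two asymptotic effects in this regime. It shifts the mean of certain sums, and it reduces their covariance. No statistic can exploit anything else.

### 2.3 Close pairs and balanced pairs

Call a design *reversible* if the multiset $\{(x_k,x_k')\}$ equals $\{(x_k',x_k)\}$. Let $\Phi$ be the standard normal distribution function and $z_u=\Phi^{-1}(u)$.

**Corollary 1.** *Suppose that $H_1$ and Assumption 1 hold.*

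*(a) If $\|K\|\to0$, $\Delta$ is bounded and (3) holds, then $S_N(\alpha)=\Phi(\Delta-z_{1-\alpha})+o(1)$.*

*(b) If the design is reversible, then $S_N(\alpha)\le\alpha\det(I-K)^{-1/2}+o(1)$. For large $N$, the determinant factor is bounded by a constant depending only on $M$.*

The value in (a) is the one a single sum statistic with standardized bias $\Delta$ would produce. So with close pairs, an elaborate statistic is no more vulnerable to overt bias than the worst sum statistic. Part (b) needs neither close pairs nor a bound on the number of covariates.

The next two examples show that neither condition in Theorem 1(a) follows from covariate balance.

**Example 1.** *(Perfect balance with circulation).* Place one treated unit and one control at each angle $\theta_k=2\pi k/N$ on the unit circle. Let the outcome at angle $\theta$ be normal with mean $\cos\theta$ and standard deviation $1+(\sin\theta)/20$. Pair the treated unit at $\theta_k$ with the control at $\theta_{k+j}$, where $j=\lfloor N^{2/3}\rfloor$.

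The two groups have identical covariates, and pair distances are of order $N^{-1/3}$. The difference-of-means test is asymptotically exact. Nevertheless, the two-sided sign test rejects with probability tending to one.

**Example 2.** *(Reversible but distant pairs).* Let $X\in\{-1,1\}$ and $\mathbb P(Y=1\mid X)=(1+\rho X)/2$ for a binary outcome, with $0<\rho<1$. Suppose half the pairs have covariates $(1,-1)$ and half have $(-1,1)$. Then $\Delta=0$ and
$$S_N(\alpha)\to2\Phi\Big(z_{(1+\alpha)/2}\sqrt{(1+\rho^2)/(1-\rho^2)}\Big)-1>\alpha.$$
The worst test rejects when the two groups' outcomes agree unusually well.

## 3 Comparison with exact matching

### 3.1 The covariate flux

From now on, covariates lie in $[0,1]^d$ with $d$ fixed. We no longer assume $H_1$.

**Assumption 2($q$).** For $z=0,1$, the map $x\mapsto P_{z,x}$ is $d+3$ times continuously differentiable in the norm $\|\cdot\|_{z,q}$. The map and these derivatives are bounded by a constant $M_q$.

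Assumption 2(4) implies Assumption 1. Homoskedastic Gaussian, logistic and Poisson regression models with $C^{d+3}$ regression functions satisfy Assumption 2($q$) for all finite $q$.

Example 1 fails because the displacements $\delta_k=x_k'-x_k$ circulate. Balance controls sums $\sum_kv(x_k)\cdot\delta_k$ only for gradient fields $v$, whereas general statistics involve other fields too. This suggests defining the *covariate flux*
$$\eta=\frac1N\sum_k|\delta_k|^2+\sum_{l\in\mathbb Z^d}(1+|l|)^{-d-2}\Big|\frac1N\sum_ke^{\mathrm il\cdot x_k}\delta_k\Big|.\tag{4}$$

Our benchmark is the exactly matched study on the same treated units, whose pairs have laws $E_k=P_{1,x_k}\otimes P_{0,x_k}$.

### 3.2 Validity and sensitivity analysis

**Theorem 2.** *Consider any sequence of designs with covariates in $[0,1]^d$.*

*(a) Suppose Assumption 2(4) holds. Let $\gamma\le M_4$ bound the derivatives of $P_{0,x}$ of orders $1$ to $d+3$ in $\|\cdot\|_{0,4}$. If $\gamma\sqrt N\eta\to0$, then*
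$$d_{\rm TV}\big(\mathrm{Sh}(F),\mathrm{Sh}(E)\big)\to0.$$
*Consequently, under $H_\Gamma$, $\ \limsup\sup_T\mathbb P(p_{T,\Gamma}\le\alpha\mid\mathcal D)\le\alpha$.*

*(b) Suppose $H_\Gamma$ holds, Assumption 2($q$) holds for all finite $q$, and $N^\epsilon\eta\to0$ for some fixed $\epsilon>0$. With $\Gamma_N=\Gamma(1+N^\epsilon\eta)$,*
$$\limsup\sup_T\mathbb P(p_{T,\Gamma_N}\le\alpha\mid\mathcal D)\le\alpha.$$

*(c) Conversely, suppose $N^{-1/2}\sum_k|\delta_k|^2\to0$, and $S_N(\alpha)\to\alpha$ for every fixed outcome distribution satisfying $H_1$ and Assumption 2(4). Then each Fourier coefficient in (4) is $o(N^{-1/2})$.*

*The suprema are over all outcome-based statistics.*

The total variation statement in (a) requires neither the null hypothesis nor unconfoundedness. It transfers any outcome-based procedure from exactly matched studies to the actual one. Part (b) says that overt bias can be charged to hidden bias, in an amount computable from the design. Neither part assumes anything about the propensity score.

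### 3.3 Optimal matching

We now let the design be random, with $P$ fixed. Each treated unit receives a distinct control so as to minimize $\sum_k\delta_k^\top\hat\Omega\delta_k$, with ties broken without reference to outcomes. If this is infeasible, or no unit is treated, we set the p-value to one.

**Assumption 3.**

(a) *Treated density.* $P(Z=1)>0$, and $X\mid Z=1$ has a Lipschitz density bounded away from zero on $[0,1]^d$.

(b) *Plentiful controls.* $P(Z=1\mid X)\le1/2-\kappa$ for some $\kappa>0$.

(c) *Metric.* $\hat\Omega$ is a symmetric matrix computed from $(X_i,Z_i)_{i\le n}$, and $\hat\Omega=\Omega+O_P(n^{-1/2})$ for a positive definite $\Omega$.

Part (c) covers the inverse sample covariance matrix. Some restriction like (b) is needed, since matching without replacement can be inconsistent where controls are scarce [15].

**Theorem 3.** *Under Assumption 3, with $\lambda_n=n^{-2/d}(\log n)^{1+2/d}$,*
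$$\eta=O_P\big(\lambda_n+n^{-1/4}\lambda_n^{1/2}\big).\tag{5}$$
*This has the following consequences.*

*(a) If $d\le3$ and Assumption 2(4) holds, then $d_{\rm TV}(\mathrm{Sh}(F),\mathrm{Sh}(E))\to0$ in probability. If $H_\Gamma$ also holds, then*
$$\limsup_{n\to\infty}\sup_T\mathbb P(p_{T,\Gamma}\le\alpha)\le\alpha.$$

*(b) If $d\ge4$, $H_\Gamma$ holds and Assumption 2($q$) holds for all finite $q$, then the last display holds with $\Gamma$ replaced by $\Gamma(1+n^{-2/d+\epsilon})$, for any fixed $\epsilon>0$.*

The exponent in (b) corresponds to the square of the typical matching distance $n^{-1/d}$.

The restriction $d\le3$ in (a) cannot be removed. For every $d\ge4$, Theorem 2.2 of [7] gives a population satisfying Assumption 3 with $\hat\Omega=I$, and a smooth $g$ whose matched imbalance is not $o_P(n^{-1/2})$. For outcomes $\mathcal N(g(x),1)$ in both arms, $\Delta$ then fails to vanish in probability. By Theorem 1(a), the total variation conclusion fails.

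Regression adjustment enters through $\gamma$. Suppose $Y\mid X,Z\sim\mathcal N(\mu(X),\sigma^2)$ and the analyst uses residuals $Y-\hat\mu(X)$, with $\hat\mu$ fitted on a separate sample. For $d\ge4$, Theorem 2(a) and (5) make every statistic of these residuals valid if $\|\hat\mu-\mu\|_{C^{d+3}}=O_P(n^{2/d-1/2-\epsilon})$.

## 4 Discussion

The property that justifies paired inference for all outcome-based statistics is symmetry of the joint distribution of the pairs, together with closeness of their outcome distributions. This is stronger than balance between the two groups. Under the assumptions of Theorem 3(a), optimal matching in squared distance provides it, and this answers the sensitivity analysis question of [3] for that design.

Three limitations remain. First, the criterion in Theorem 1 is conditional on the design. A design with distant pairs may fail it and still be valid after averaging over samples, as a real experiment can be. Second, Theorems 1 and 2 apply to the unsquared Mahalanobis objective of [3], but our proof of (5) does not. Third, we have not treated statistics that use exact unit-level covariates, or the stratified test of [3], whose strata have unbounded size.

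## A Proofs of main results

Constants $C,c>0$ do not depend on $N$ or $n$ and may change between lines. We write $F\phi=\int\phi\,dF$.

For a signed measure $\nu$ on outcome pairs, let $\|\nu\|_q$ be the supremum of $\|d\nu/dR\|_{L^q(R)}$ over the product laws $R=P_{1,x}\otimes P_{0,x'}$. Then $\|\nu_1\otimes\nu_0\|_q=\|\nu_1\|_{1,q}\|\nu_0\|_{0,q}$. Call a convex combination of these product laws a *mixture*. Convexity of $u\mapsto u^{1-q}$ and Assumption 1 give, for every mixture $R$,
$$\|d\nu/dR\|_{L^q(R)}\le\|\nu\|_q,\qquad\|R\|_4\le M^2.\tag{6}$$

### A.1 Technical lemmas

In this subsection $R=R_N$ is any probability measure and $(F_k)_{k\le N}$ is any list of probability measures. Put
$$f_k=dF_k/dR-1,\qquad m=N^{-1/2}\sum_kf_k,\qquad B=N^{-1}\sum_kf_k\otimes f_k.$$
The list is *regular* relative to $R$ if
$$\max_k\|f_k\|_{L^4(R)}\le C,\qquad\max_k\chi^2(R\,\|\,F_k)\le C,\qquad\|m\|\le C.$$
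By (6), the first two conditions hold whenever $R$ and the $F_k$ are mixtures. We work in a finite-dimensional subspace $H$ of mean-zero functions in $L^2(R)$ that contains the $f_k$.

**Lemma 1.** *For a regular list, $\operatorname{tr}B\le C$ and, for large $N$, $\|B\|\le1-c$. A unit eigenvector $e$ with eigenvalue $b>0$ satisfies $\|\sqrt b\,e\|_{L^4(R)}\le C$.*

*Proof.* The trace bound is immediate. The last claim follows from Cauchy–Schwarz and the identities
$$be=N^{-1}\sum_k\langle f_k,e\rangle f_k,\qquad N^{-1}\sum_k\langle f_k,e\rangle^2=b.$$
Since $Re=0$, we have $\langle f_k,e\rangle=F_ke$. If $C_0$ bounds the $\chi^2$ divergences, then
$$(F_ke)^2=(F_ke-Re)^2\le C_0\operatorname{Var}_{F_k}(e),$$
so $(F_ke)^2\le\frac{C_0}{1+C_0}F_ke^2$. Averaging over $k$ gives
$$b\le\frac{C_0}{1+C_0}\Big(1+\frac{\langle m,e^2\rangle}{\sqrt N}\Big)\le\frac{C_0}{1+C_0}\Big(1+\frac C{b\sqrt N}\Big).$$
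This proves the bound on $\|B\|$. ∎

Identify symmetric $j$-tensors on $H$ with homogeneous polynomials of degree $j$. Their product is the symmetrized tensor product, and $\|st\|_{\rm HS}\le\|s\|_{\rm HS}\|t\|_{\rm HS}$. In particular, $B$ is identified with a polynomial of degree two.

For a symmetric $j$-tensor $t$ and a sample $W\sim R^N$, set
$$U_j(t)=N^{-j/2}\sum_{i_1,\dots,i_j\text{ distinct}}t(W_{i_1},\dots,W_{i_j}).$$
Let $I_j(t)$ be the corresponding Wick polynomial of a standard Gaussian vector on $H$ [6]. In each family, terms of different degrees are orthogonal, and
$$\mathbb EU_j(t)^2\le j!\,\|t\|_{\rm HS}^2=\mathbb EI_j(t)^2.\tag{7}$$

**Lemma 2.** *For a regular list, let*
$$L=\frac{d\,\mathrm{Sh}(F)}{dR^N},\qquad\Lambda=\frac{d\mathcal N(m,I-B)}{d\mathcal N(0,I)},$$
*and let $t_j$ be the degree-$j$ part of $\exp(m-B/2)$. For large $N$, $L$ and $\Lambda$ are bounded in $L^2$. There is $\theta>1$ such that, for every fixed $J$,*
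$$\limsup_N\Big\|L-\sum_{j\le J}U_j(t_j)\Big\|_2\le C\theta^{-J},\qquad\limsup_N\Big\|\Lambda-\sum_{j\le J}I_j(t_j)\Big\|_2\le C\theta^{-J}.$$
*The claims about $\Lambda$ use only the bounds on $\|m\|$, $\operatorname{tr}B$ and $\|B\|$.*

*Proof.* Let $b_1\ge b_2\ge\cdots$ be the eigenvalues of $B$. By Lemma 1, we can choose $\theta>1$ with $\theta^2b_1\le1-c$.

*Step 1: fixed degrees.* Expanding $L=\frac1{N!}\sum_\pi\prod_i\{1+f_{\pi(i)}(W_i)\}$ gives
$$L=\sum_{j=0}^NL_j,\qquad L_j=\frac{N^j}{N(N-1)\cdots(N-j+1)}\,U_j(s_j),$$
where $s_j$ is the $j$th elementary symmetric polynomial in $f_1/\sqrt N,\dots,f_N/\sqrt N$.

Consider the power sums $\mathsf p_r=N^{-r/2}\sum_kf_k^{\otimes r}$. Newton's identities say that, as formal series,
$$\sum_js_j=\exp\Big(\sum_{r\ge1}(-1)^{r-1}\mathsf p_r/r\Big).$$
Here $\mathsf p_1=m$, $\mathsf p_2=B$, and $\|\mathsf p_r\|_{\rm HS}\le C^rN^{1-r/2}\to0$ for $r\ge3$. Therefore $\|s_j-t_j\|_{\rm HS}\to0$ for each fixed $j$. By (7), $\|L_j-U_j(t_j)\|_2\to0$.

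*Step 2: the tail.* We apply the permanent bound of [4] after dilating the $f_k$. Put $a_k=1+\theta f_k$. Replacing $f_k$ by $\theta f_k$ multiplies $L_j$ by $\theta^j$, so
$$\sum_j\theta^{2j}\|L_j\|_2^2=\frac1{N!}\operatorname{per}\big(\langle a_k,a_l\rangle\big)_{k,l}=\frac1{N!}\,\mathbb E\prod_k|\zeta(a_k)|^2.$$
Here $\zeta$ is a standard complex Gaussian process on $\mathbb R1\oplus H$, and the last equality is Wick's formula.

By the arithmetic-geometric mean inequality, the product is at most $(\sum_{i\ge0}\mu_i\mathcal E_i)^N$. The $\mathcal E_i$ are independent unit exponentials, and $\mu_0\ge\mu_1\ge\cdots$ are the eigenvalues of
$$\frac1N\sum_ka_k\otimes a_k=\begin{pmatrix}1&\theta m^\top/\sqrt N\\ \theta m/\sqrt N&\theta^2B\end{pmatrix}.$$
Interlacing gives $\mu_i\le\theta^2b_i$ for $i\ge1$. Also $\mu_0\ge1$, and the eigenvalue equation gives
$$\mu_0=1+\frac{\theta^2}N\big\langle m,(\mu_0-\theta^2B)^{-1}m\big\rangle\le1+C/N.$$
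Since $\mathbb E\mathcal E_i^r=r!$, we conclude that
$$\sum_j\theta^{2j}\|L_j\|_2^2\le\sum_{r_0+r_1+\dots=N}\ \prod_i\mu_i^{r_i}\le\mu_0^N\prod_{i\ge1}(1-\theta^2b_i)^{-1}\le C.$$
The last step uses $\operatorname{tr}B\le C$. Together with Step 1, this proves the claims about $L$.

*Step 3: the Gaussian side.* For $\xi\sim\mathcal N(m,I-B)$ and $u\in H$,
$$\mathbb E\exp\big(\langle\xi,u\rangle-|u|^2/2\big)=\exp\big(\langle m,u\rangle-\langle Bu,u\rangle/2\big).$$
Thus $\Lambda$ has Hermite expansion $\sum_jI_j(t_j)$. Replacing $(m,B)$ by $(\theta m,\theta^2B)$ and computing the squared norm of the likelihood ratio gives
$$\sum_j\theta^{2j}\|I_j(t_j)\|_2^2=\det(I-\theta^4B^2)^{-1/2}\exp\big\{\theta^2\langle m,(I+\theta^2B)^{-1}m\rangle\big\}\le C.\qquad∎$$

**Lemma 3.** *Let $(F_k)$ and $(\tilde F_k)$ be regular relative to the same $R$. If $\|m-\tilde m\|\to0$ and $\|B-\tilde B\|_{\rm HS}\to0$, then $d_{\rm TV}(\mathrm{Sh}(F),\mathrm{Sh}(\tilde F))\to0$. The second hypothesis holds if $N^{-1}\sum_k\|f_k-\tilde f_k\|^2\to0$.*

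*Proof.* For each fixed $j$, we have $\|t_j-\tilde t_j\|_{\rm HS}\to0$. Apply (7) and Lemma 2, then let $J\to\infty$. The last claim follows from Cauchy–Schwarz. ∎

### A.2 Proof of Theorem 1

Take $R=\bar G$, which is a mixture under $H_1$. Since $\sum_kg_k=0$, the definitions of $m$ in Sections 2.1 and A.1 agree. Write $A=N^{-1}\sum_kg_k\otimes g_k$.

#### A.2.1 Preparation

Let $\rho_N=d_{\rm TV}(\mathrm{Sh}(F),\mathrm{Sh}(G))$. Averaging $\mathrm{Sh}(F)$ over all swaps gives $\mathrm{Sh}(G)$. We claim that
$$\min(\alpha,1-\alpha)\,\rho_N\le S_N(\alpha)-\alpha\le\rho_N.\tag{8}$$
The upper bound holds because every randomization test has size at most $\alpha$ under $\mathrm{Sh}(G)$. For the lower bound, let $\chi$ be the indicator of an order-invariant event attaining $\rho_N$, and let $\bar\chi$ be its average over swaps. Use the test $\varphi=\alpha+\min(\alpha,1-\alpha)(\chi-\bar\chi)$.

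Next, for a unit vector $e\in H_-$, put $T_e=N^{-1/2}\sum_ke(W_k)$. Since $e^2$ is symmetric, $\bar Fe^2=1$. Hence
$$\mathbb E_FT_e=\langle m,e\rangle,\qquad\operatorname{Var}_FT_e=1-\langle Ke,e\rangle,\tag{9}$$
while under $\mathrm{Sh}(G)$ the mean and variance are $0$ and $1$.

Finally, Cauchy–Schwarz gives $\|N^{-1}\sum_kg_k\otimes d_k\|_{\rm HS}^2\le\|K\|\operatorname{tr}A$. Also $\|K\|_{\rm HS}^2\le\|K\|\operatorname{tr}K$. Therefore
$$\|B-A\|_{\rm HS}\le C\|K\|^{1/2}.\tag{10}$$

#### A.2.2 Proof of the Theorem

*Part (b).* Take $e=m/\Delta$ and reject when $T_e^2>(\alpha N)^{-1}\sum_ke(W_k)^2$. By Chebyshev's inequality over swaps, this is a randomization test. The threshold has expectation $1/\alpha$, and $T_e=\Delta+O_P(1)$ by (9). The rejection probability therefore tends to one.

*Part (a).* If $\Delta\to0$ and $\|K\|\to0$, then (10) and Lemma 3, applied to $(F_k)$ and $(G_k)$, give $\rho_N\to0$. Now use (8).

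Conversely, suppose $S_N(\alpha)\to\alpha$, so that $\rho_N\to0$. Part (b), applied along subsequences, shows that $\Delta$ is bounded. Whenever $\Delta>0$, the statistic $T_{m/\Delta}$ then has bounded second moments under both laws. By uniform integrability, the difference $\Delta$ between its two means tends to zero.

Suppose that $\|K\|\ge\epsilon$ along a subsequence, and let $e$ be a top unit eigenvector of $K$. As in Lemma 1, $\bar Fe^4=\bar Ge^4\le C/\epsilon^2$. Thus $T_e$ has bounded fourth moments under both laws, and the difference between its two variances must tend to zero. This contradicts (9).

*Part (c).* The list $(F_k)$ is regular, so Lemma 1 gives positive definiteness. For an integrable variable $D\ge0$ and a $\sigma$-field $\mathcal O$, define
$$\mathsf V(D)=\sup\{\mathbb E\varphi D:0\le\varphi\le1,\ \mathbb E[\varphi\mid\mathcal O]\le\alpha\}.$$
This functional is 1-Lipschitz in $L^1$. The conditional Neyman–Pearson lemma gives
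$$\mathsf V(D)=\mathbb E\inf_{u\ge0}\big\{u\alpha+\mathbb E[(D-u)_+\mid\mathcal O]\big\}.\tag{11}$$

Under $\bar G^N$, with $\mathcal O$ the swap-invariant events, we have $S_N(\alpha)=\mathsf V(L)$. Requiring $\varphi$ to be order-invariant loses nothing, because $L$ is order-invariant. Under the standard Gaussian law, with $\mathcal O=\sigma(\xi_+)$, we have $S_N^*(\alpha)=\mathsf V(\Lambda)$.

Fix $\epsilon>0$. Write $B=\sum_l\phi_l\otimes\phi_l$, where $\phi_l$ is $\sqrt{b_l}$ times the $l$th unit eigenvector. Retaining the first $r$ terms changes $B$ by at most $\operatorname{tr}B/\sqrt r$ in Hilbert–Schmidt norm. Let $t_j'$ be $t_j$ with this truncated operator in place of $B$. By Lemma 2 and (7), we can fix $J$ and then $r$ so that, for large $N$,
$$\Big\|L-\sum_{j\le J}U_j(t_j')\Big\|_2\le\epsilon,\qquad\Big\|\Lambda-\sum_{j\le J}I_j(t_j')\Big\|_2\le\epsilon.$$

Let $\mathcal F$ consist of $m$ and the symmetric and antisymmetric parts of $\phi_1,\dots,\phi_r$. These functions have bounded norms and satisfy the Lindeberg condition, by (3) and Lemma 1. Pass to a subsequence along which their Gram matrix converges. For $\psi,\psi'\in\mathcal F$, under $\bar G^N$,
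$$\frac1N\sum_i\psi(W_i)\psi'(W_i)-\langle\psi,\psi'\rangle=o_P(1),\qquad\max_i\frac{|\psi(W_i)|}{\sqrt N}=o_P(1).\tag{12}$$

Let $\xi_N$ be the vector of sums $N^{-1/2}\sum_i\psi(W_i)$ for $\psi\in\mathcal F$, and let $\tilde\xi_N$ be the corresponding vector of Gaussian coordinates. Expand each sum over distinct indices by inclusion-exclusion over set partitions. By (12), blocks of size two contribute minus an inner product, and partitions with a larger block contribute $o_P(1)$. What remains is the formula defining the Wick polynomial. Hence there is one fixed polynomial $\mathsf h$ with
$$\sum_{j\le J}U_j(t_j')=\mathsf h(\xi_N)+o_P(1),\qquad\sum_{j\le J}I_j(t_j')=\mathsf h(\tilde\xi_N)+o_P(1).$$

Put $h=\min(\mathsf h_+,1/\epsilon)$. Since $L$ and $\Lambda$ are nonnegative and bounded in $L^2$,
$$\limsup_N\mathbb E|L-h(\xi_N)|\le C\epsilon,\qquad\limsup_N\mathbb E|\Lambda-h(\tilde\xi_N)|\le C\epsilon.$$

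The symmetric coordinates of $\xi_N$ are $\mathcal O$-measurable and converge weakly to a Gaussian vector. Given $\mathcal O$, the antisymmetric coordinates are Rademacher sums. By (12), their conditional law converges in probability to a fixed Gaussian law. The coordinates of $\tilde\xi_N$ have the same two limits.

In (11), with $D=h(\xi_N)$ or $D=h(\tilde\xi_N)$, we may restrict to $u\le1/\epsilon$. The functions $(h-u)_+$ are uniformly bounded and locally equicontinuous. It follows that $\mathsf V(h(\xi_N))$ and $\mathsf V(h(\tilde\xi_N))$ have the same limit.

Every subsequence thus has a further subsequence along which $\limsup|S_N(\alpha)-S_N^*(\alpha)|\le C\epsilon$. Since $\epsilon$ is arbitrary, the proof is complete. ∎

### A.3 Proof of Corollary 1

For (a), note that $A$ is a compression of $B$, so it obeys the same trace and norm bounds. By (10) and the Gaussian part of Lemma 2, the laws $\mathcal N(m,I-B)$ and $\mathcal N(m,I-A)$ merge in total variation. Under the latter, $\xi_-\sim\mathcal N(m,I)$ independently of $\xi_+$. The Neyman–Pearson lemma gives the value $\Phi(\Delta-z_{1-\alpha})$.

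For (b), reversing a pair preserves $g_k$ and negates $d_k$. Hence $m=0$ and $B=A\oplus K$, so $\xi_-\sim\mathcal N(0,I-K)$ independently of $\xi_+$. Its density relative to $\mathcal N(0,I)$ is at most $\det(I-K)^{-1/2}$. Lemma 1 bounds this determinant factor. ∎

### A.4 Details for Examples 1 and 2

In Example 1, all variance ratios are at most $(21/19)^2<4/3$, so Assumption 1 holds. Put $\epsilon=2\pi j/N$.

The sum $\sum_k(Y_k-Y_k')$ is Gaussian with mean exactly zero. Its randomization variance is $\sum_k(Y_k-Y_k')^2$, which equals its true variance up to $O(N\epsilon^2)+o_P(N)$. Lyapunov's theorem, applied to the randomization distribution, gives asymptotic exactness.

For the sign test, a Taylor expansion gives
$$\mathbb E\operatorname{sgn}(Y_k-Y_k')=\frac{\epsilon\sin\theta_k}{\sqrt\pi\,\{1+(\sin\theta_k)/20\}}+O(\epsilon^2).$$
The leading term has a strictly negative integral over the circle. The sum of signs therefore has a mean of order $N^{2/3}$ in absolute value. Its standard deviation and its randomization critical value are $O(N^{1/2})$, which proves the claim.

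In Example 2, the design is reversible and $g_k=0$. Each discordant outcome pair has $\bar G$-probability $(1+\rho^2)/4$, and $|d_k|=2\rho/(1+\rho^2)$ there. Thus $K$ has rank one, with eigenvalue $2\rho^2/(1+\rho^2)$. The most powerful test of $\mathcal N(0,1)$ against a smaller variance rejects on a centered interval. Theorem 1(c) gives the stated limit.

### A.5 Proof of Theorem 2

#### A.5.1 Preparation

**Lemma 4.** *Suppose Assumption 2($q$) holds, and $\gamma_q\le M_q$ bounds the derivatives of $P_{0,x}$ of orders $1$ to $d+3$ in $\|\cdot\|_{0,q}$. Then*
$$\|F_k-E_k\|_q\le C_q\gamma_q|\delta_k|,\qquad\|\bar F-\bar E\|_q\le C_q\gamma_q\eta.$$

*Proof.* The first bound is the mean value inequality. For the second, let $v(x)=P_{1,x}\otimes\nabla P_{0,x}$. Taylor's theorem gives
$$\|F_k-E_k-v(x_k)\cdot\delta_k\|_q\le C_q\gamma_q|\delta_k|^2.$$
The map $v$ has $C^{d+2}$ norm at most $C_q\gamma_q$. Extend it to a $2\pi$-periodic map with comparable norm, using higher-order reflection across the faces of the cube and a cutoff. Its Fourier coefficients satisfy $\|\hat v_l\|_q\le C_q\gamma_q(1+|l|)^{-d-2}$. Substitute the absolutely convergent Fourier series into $N^{-1}\sum_kv(x_k)\cdot\delta_k$, and compare with (4). ∎

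#### A.5.2 Proof of the Theorem

*Part (a).* Apply Lemma 3 to $(F_k)$ and $(E_k)$ with $R=\bar E$. By (6) and Lemma 4, the two means differ by at most $C\gamma\sqrt N\eta$, and the mean for $(E_k)$ is zero. The average squared distance between the densities is at most $C\gamma^2\eta$. Both bounds tend to zero.

Under $H_\Gamma$ we have $E_k\le\Gamma\check E_k$. The last claim follows from (2) and the order-invariance of $p_{T,\Gamma}$.

*Part (b).* If $\eta=0$ the matching is exact, so assume $\eta>0$. We construct a list that satisfies (2) with parameter $\Gamma_N$ and has almost the same average as $(F_k)$.

Put $\beta=N^\epsilon\eta$ and $r=\bar F-\bar E$. Define
$$\mathcal B_k=\{|dr/dE_k|>\beta/5\},\qquad\mathcal B=\bigcup_k\mathcal B_k.$$
Lemma 4 and Markov's inequality give $E_k(\mathcal B_k)\le C_qN^{-\epsilon q}$. By (6) and Cauchy–Schwarz, $\bar F(\mathcal B_k)\le CE_k(\mathcal B_k)^{1/2}$. Taking $q=\max(4,10/\epsilon)$ yields $\bar F(\mathcal B)\le CN^{-4}$.

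Let $r_{\mathcal B}$ be the restriction of $r$ to $\mathcal B$. Hölder's inequality gives
$$|r(\mathcal B)|\le\|dr_{\mathcal B}/d\bar F\|_{L^2(\bar F)}\le\|r\|_4\,\bar F(\mathcal B)^{1/4}\le C\eta/N.\tag{13}$$
Now set
$$\tilde F_k=\{1+r(\mathcal B)\}E_k+r-r_{\mathcal B}.$$
This has total mass one, and $|d\tilde F_k/dE_k-1|\le\beta/4$ for large $N$. Since $\beta\to0$, it is eventually a probability measure. The ratio of $\tilde F_k$ to its swap is then at most
$$\Gamma\,\frac{1+\beta/4}{1-\beta/4}\le\Gamma(1+\beta)=\Gamma_N.$$
So (2) applies to $(\tilde F_k)$ with parameter $\Gamma_N$.

It remains to compare $(F_k)$ and $(\tilde F_k)$, using $R=\bar F$. The first list has $m=0$. The average of the second is $\bar F+r(\mathcal B)\bar E-r_{\mathcal B}$, so (13) gives $\|\tilde m\|\le C\eta/\sqrt N\to0$. Both lists are regular, because $\tilde F_k$ is within a constant factor of $E_k$. Finally,
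$$N^{-1}\sum_k\|f_k-\tilde f_k\|^2\le C(\eta+\beta^2)\to0.$$
Lemma 3 completes the proof.

*Part (c).* Let $\mathcal V$ be the linear space of smooth vector fields $v$ with $N^{-1/2}\sum_kv(x_k)\cdot\delta_k\to0$. Take smooth functions $a,b$ with values in $[0.1,0.4]$. Let the outcome take values $1,2,3$ with probabilities $a,b,1-a-b$.

Theorem 1(a) gives $\Delta\to0$. Evaluating $\bar F-\check{\bar F}$ at the outcome pair $(1,2)$, we get
$$N^{-1/2}\sum_k\{a(x_k)b(x_k')-b(x_k)a(x_k')\}\to0.$$
By Taylor's theorem, $a\nabla b-b\nabla a\in\mathcal V$. Bilinearity extends this to all smooth $a$ and $b$.

Taking $b=1$ shows that $\mathcal V$ contains all gradients. It therefore contains
$$2a\nabla b=(a\nabla b-b\nabla a)+\nabla(ab).$$
Let $b$ be a coordinate function and let $a$ be $\cos(l\cdot x)$ or $\sin(l\cdot x)$. ∎

### A.6 Proof of Theorem 3

The strategy of perturbing the optimal value and controlling it by the Efron–Stein inequality is taken from Jin [7]. We perturb the locations of the treated units, which handles vector fields that are not gradients.

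#### A.6.1 Preparation

Let $\lambda=C_*\lambda_n$ for a sufficiently large constant $C_*$. For any configuration of units in $\mathbb R^d$, let $V$ be the minimum, over partial matchings, of
$$\sum_{\text{pairs}}\delta^\top\Omega\delta+\lambda\cdot\#\{\text{unmatched treated units}\}.$$
Adding or deleting one unit changes $V$ by at most $\lambda$. Replacing one unit therefore changes it by at most $2\lambda$.

**Lemma 5.** *Under Assumption 3, with probability tending to one the optimal matching exists and satisfies $\max_k|\delta_k|^2\le C\lambda$. Moreover,*
$$\mathsf g:=\sum_k\delta_k^\top\Omega\delta_k-V=O_P(\sqrt n\,\lambda).$$

*Proof.* We use an expansion argument of the kind familiar from the random assignment problem [16]. Partition the cube into congruent cubic cells of volume comparable to $C_1\log n/n$, with $C_1$ large. By Chernoff's bound, with probability tending to one every cell contains at least $1+\kappa$ times as many controls as treated units. Work on this event, and assume $\Omega/2\preceq\hat\Omega\preceq2\Omega$.

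Let $c_{ij}$ be the quadratic cost for either $\Omega$ or $\hat\Omega$. Within a cell, it is at most $\omega=C(\log n/n)^{2/d}$. Linear programming duality provides numbers $u_i$ for treated units and $v_j\ge0$ for controls such that
$$u_i\le c_{ij}+v_j\quad\text{for all }i,j.$$
Equality holds on matched pairs, and $v_j=0$ for unmatched controls.

Let $n(t)=\#\{i:u_i>t\}$ for $t\ge0$. If $u_i>t+\omega$, every control in the cell of $i$ has $v_j>t$. Each such control is therefore matched, and its partner has $u$-value greater than $t$. Distinct controls have distinct partners, so
$$n(t)\ge(1+\kappa)\,n(t+\omega).$$
Iterating gives $\max_iu_i\le C\omega\log n\le\lambda$. Each matched pair has $c_{ij}\le u_i$, which proves the distance bound.

For the cost based on $\Omega$, the bound $u_i\le\lambda$ shows that every partial matching has penalized cost at least $\sum_iu_i-\sum_jv_j$. This is the optimal cost of matching all treated units. Hence $V$ equals that optimal cost, and $V\le n\lambda$.

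The two quadratic costs agree up to a factor $1+O_P(n^{-1/2})$, uniformly over pairs. The matching that is optimal for $\hat\Omega$ therefore has $\Omega$-cost at most $\{1+O_P(n^{-1/2})\}V$. ∎

**Lemma 6.** *Let $w$ be a smooth vector field on $\mathbb R^d$ with $|w|\le1$ and $\|Dw\|\le\ell$, where $\ell\ge1$. Let $V_\tau$ be the value of $V$ after moving each treated covariate $x$ to $x+\tau w(x)$. Under Assumption 3,*
$$\mathbb E|V_\tau-V_0|\le C\lambda\big(\sqrt n+n|\tau|\ell\big).$$

*Proof.* The moved units are independent and identically distributed. The Efron–Stein inequality gives $\operatorname{Var}V_\tau\le2n\lambda^2$ for every $\tau$.

We claim that the laws of one moved unit and one original unit differ by at most $C|\tau|\ell$ in total variation. This is trivial if $|\tau|\ell>1/2$. Otherwise $\Psi(x)=x+\tau w(x)$ is a diffeomorphism. Let $\varrho$ be the treated density, extended by zero outside the cube. The distance is at most
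$$\int|\varrho(x)-\varrho(\Psi(x))\det D\Psi(x)|\,dx\le C|\tau|\ell.$$
Here we used $|\det D\Psi-1|\le C|\tau|\ell$ and the Lipschitz property of $\varrho$. The points within $|\tau|$ of the boundary, where that property may not apply, have volume $O(|\tau|)$.

Coupling the two samples maximally, unit by unit, now gives $|\mathbb EV_\tau-\mathbb EV_0|\le Cn\lambda|\tau|\ell$. Combining this with the variance bound proves the lemma. ∎

#### A.6.2 Proof of the Theorem

Let $\mathcal J(w)=\sum_kw(x_k)^\top\Omega\delta_k$. The original matching remains feasible after the treated units move. Expanding its quadratic cost gives
$$V_\tau\le V_0+\mathsf g-2\tau\mathcal J(w)+Cn\tau^2.$$
Use this at $\pm\tau$, with $\tau=n^{-1/4}\lambda^{1/2}$. On the event of Lemma 5, simultaneously for all $w$ as in Lemma 6,
$$|\mathcal J(w)|\le\frac{\mathsf g}{2\tau}+Cn\tau+\frac{|V_\tau-V_0|+|V_{-\tau}-V_0|}{2\tau}.$$
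Note that $\sqrt n\lambda=n\tau^2$. The first term does not depend on $w$ and is $O_P(n\tau)$. By Lemma 6, the last term has expectation at most $Cn(\tau+\lambda\ell)$.

Apply this to each coordinate vector multiplied by $\cos(l\cdot x)$ or $\sin(l\cdot x)$, for which $\ell=1+|l|$ is admissible. Sum with the weights $(1+|l|)^{-d-2}$. The matrix $\Omega$ is invertible, $\sum_l(1+|l|)^{-d-1}$ is finite, and $N/n\to P(Z=1)>0$. Markov's inequality therefore shows that the second term of (4) is $O_P(\tau+\lambda)$. The first term is $O_P(\lambda)$ by Lemma 5. This proves (5).

If $d\le3$, then $\sqrt n\lambda\to0$, so (5) gives $\sqrt N\eta\to0$ in probability.

If $d\ge4$, then $\tau=O(\lambda)$. Choose $0<\epsilon'<\min(\epsilon,2/d)$. Then $N^{\epsilon'}\eta\to0$ in probability, and $N^{\epsilon'}\eta\le n^{-2/d+\epsilon}$ with probability tending to one.

Fix any sequence of outcome-based statistics, and apply Theorem 2(a) or 2(b) along subsequences on which these convergences hold almost surely. In the second case, also use that $p_{T,\Gamma}$ is nondecreasing in $\Gamma$. This gives the total variation claim, and shows that the conditional rejection probability is at most $\alpha+o_P(1)$. Bounded convergence gives the unconditional bound. Since the sequence of statistics was arbitrary, the bound holds for the supremum over $T$. ∎
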